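# The Price of Expressivity: Exact Generalization Rates under Tree Mover's Distances

Claude

*Autonomous unpublished manuscript*

## Abstract

Maskey et al. (2026) bound the test error of a Graph Neural Network (GNN) through a Tree Mover's Distance adapted to its architecture. By comparing these upper bounds, they argue that additional expressivity may hurt. We determine the exact worst-case rates for order-normalized message passing, subgraph, local, folklore and higher-order GNNs, with or without pattern counts. With $N$ training graphs, the distance to the training set, the minimax excess risk, and the margin needed for generalization all have order $(\log^{(h)}N)^{-1/d}$, where $\log^{(h)}$ is the $h$-fold logarithm. We give closed formulas for $h$ and $d$. On featureless graphs, a $k$-GNN with $T\ge2$ layers has $h=T$ and $d=2^{k-1}-1$, so each level of the Weisfeiler–Leman hierarchy has a strictly slower rate than the previous one. With $m\ge1$ real features or pattern counts, $h=T+1$ and $d=m$ for every $k$, so higher order costs only a constant factor. These lower bounds need graphs with only $O(\log N)$ nodes.

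## 1 Introduction

GNNs are commonly ranked by the graphs they can tell apart. Message passing networks (MPNNs) are bounded by the 1-dimensional Weisfeiler–Leman (WL) test (Xu et al., 2019; Morris et al., 2019). Pattern counts, subgraph GNNs and higher-order GNNs go beyond it. This ranking says little about test error.

Maskey et al. (2026) attach to each architecture $\zeta$ a pseudometric on graphs, the $\zeta$-Tree Mover's Distance ($\zeta$-TMD). Assuming that class probabilities are Lipschitz in it, they bound the test error in terms of the distance $\xi_\zeta$ from the test graphs to the training set. Adding patterns can only increase $\xi_\zeta$, which suggests that unnecessary expressivity is harmful.

A larger upper bound does not prove a larger error, however. The authors also note that their bounds are not tight and are hard to compare across models. Two questions remain:

1. How fast does $\xi_\zeta$ decrease with the number of training graphs, and can any learner beat this rate?
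2. Which gains in expressivity change the rate, and which are free?

### 1.1 Our Contribution

We answer both questions for order-normalized aggregation on graphs of arbitrary size.

We assign to each architecture a *height* $h$ and a *dimension* $d$. The covering number of the space of all graphs under $\zeta$-TMD is a tower of $h$ exponentials with $\Theta(\varepsilon^{-d})$ on top (Theorem 4.1). This gives matching upper and lower bounds for $\xi_\zeta$, for the risk of the best learner, and for margin-based generalization of Lipschitz networks (Theorem 4.2).

More expressivity therefore worsens the rate exactly when it increases $(h,d)$ lexicographically. The harm occurs even on tasks that the weaker model finds trivial. For every $k\ge2$, we construct tasks on which every $k$-GNN that fits one graph per class is perfect, while a $(k+1)$-GNN can fit $N$ samples with an almost constant margin and remain near chance (Theorem 5.2).

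### 1.2 Related Work

**Expressivity in GNNs.** We study networks with pattern counts (Barceló et al., 2021), higher-order GNNs (Morris et al., 2019), and the subgraph, local and folklore models compared by Zhang et al. (2024). Metric versions of 1-WL based on nested optimal transport are due to Chuang and Jegelka (2022), Chen et al. (2022) and Böker et al. (2023). Böker (2023) defines the corresponding iterated measures for higher-order WL.

**Generalization in GNNs.** Morris et al. (2023) relate VC dimension to the number of WL classes, which does not account for margins. Levie (2023) obtains MPNN bounds from covers in the cut metric. Rauchwerger et al. (2025) use compactness in a nested transport metric, and Vasileiou et al. (2025) use covers in tree and forest distances. These covering arguments give upper bounds for MPNNs.

**Comparison with Prior Work.** To our knowledge, matching rates under the TMD were not known even for MPNNs. Several of our tools are classical.

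- A Wasserstein space is exponentially larger than its base space (Kloeckner, 2012; Berger and Bochi, 2021).
- Passing from covers and packings to learning bounds is standard (von Luxburg and Bousquet, 2004; Xu and Mannor, 2012).
- We iterate large families of nearly orthogonal bipartitions, as Gowers (1997) does for the regularity lemma.
- Our treatment of patterns adapts an idea of Erdős, Lovász and Spencer (1979).

The new work is to identify the dimension of each architecture, to realize the full tower by small graphs, and to place such towers inside a single class of a weaker WL test.

## 2 Preliminaries

Graphs are finite, simple and undirected. We write $n$ for the number of nodes and $u\sim v$ for adjacency. Each node has one of $q\ge1$ *categories* and a feature vector in $[0,1]^{m_0}$. Featureless graphs have $q=1$ and $m_0=0$.

A *pattern* is a connected rooted graph with at least two nodes that stays connected when its root is deleted. Cycles and cliques are examples. Its *density* at $v$ is
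$$t(P;v)=\hom(P,G;v)/n^{|V(P)|-1},$$
where the numerator counts homomorphisms sending the root to $v$. Given a finite set $\mathcal F$ of pairwise non-isomorphic patterns, we append their densities to the features. This gives vectors $x_v\in[0,1]^m$ with $m=m_0+|\mathcal F|$.

The *atomic type* $\operatorname{atp}(\mathbf v)$ of a tuple of nodes records the categories of its entries and which entries are equal or adjacent. The tuple $\mathbf v[j\leftarrow w]$ is obtained by replacing the $j$-th entry by $w$.

We number the WL tests as Maskey et al. do. Thus for $k\ge2$, two graphs are $k$-WL-equivalent exactly when Duplicator wins the bijective $k$-pebble game, or equivalently when the $(k-1)$-dimensional folklore test does not distinguish them (Cai et al., 1992; Hella, 1996; Grohe, 2021).

We write $W_1$ for the Wasserstein distance between finitely supported probability measures. By Kantorovich duality, it is the largest difference of integrals of a 1-Lipschitz function. The $h$-fold iterates of $\exp$ and $\log$ are $\exp^{(h)}$ and $\log^{(h)}$. Constants $c,C>0$, and those implicit in $O$, $\Theta$ and $\asymp$, depend only on the architecture, including $q$ and $m_0$.

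## 3 Tree Mover's Distances for Tuple Architectures

**Definition 3.1.** An *architecture* $\zeta$ consists of an order $k\ge1$, a depth $T\ge1$, a pattern set $\mathcal F$, and a nonempty finite list of *channels*. A channel is a nonempty set $J\subseteq[k]$, declared *local* or *global*. We write $s$ for the largest size of a channel.

The colors of $\mathbf v\in V^k$ are
$$\chi_0(\mathbf v)=\big(\operatorname{atp}(\mathbf v),x_{v_1},\dots,x_{v_k}\big),\qquad \chi_{t+1}(\mathbf v)=\big(\chi_t(\mathbf v),(\mu_t^J(\mathbf v))_J\big).$$
Here $\mu_t^J(\mathbf v)$ is the law, for uniform $w\in V$, of the *message*
$$M_t^J(\mathbf v,w)=\big(\operatorname{atp}(\mathbf v,w),\ (\chi_t(\mathbf v[j\leftarrow w]))_{j\in J}\big).$$
In a local channel, the message is replaced by a blank symbol $\bot$ if $w$ is adjacent to no $v_j$ with $j\in J$.

**Definition 3.2.** Distances between colors and between messages are defined recursively. Distinct atomic types have distance 1, and $\bot$ has distance 1 from every other message. We use the maximum norm on features, the maximum metric on products, and $W_1$ on laws. Finally, $\zeta\text{-TMD}(G,H)$ is the $W_1$ distance between the laws of $\chi_T(\mathbf v)$ for a uniform tuple of $G$ and of $H$.

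All these distances are at most 1. Definition 3.2 is the order-normalized form of the distance of Maskey et al. For $k=1$ with a local channel and two graphs on $n$ nodes, it agrees up to constant factors with their $\mathcal F\text{-TMD}^{T+1}$, taken with depth weight $1/n$ and divided by $n$. This follows by induction on $T$: their tree distance increases with depth, and one-hot categories keep every tree at distance $\Theta(1)$ from the blank tree.

A *$\zeta$-network* starts from $\mathbf x^{(0)}=\chi_0$, with atomic types encoded one-hot, and computes
$$\mathbf x^{(t+1)}_{\mathbf v}=f_t\Big(\mathbf x^{(t)}_{\mathbf v},\Big(\frac1n\sum_w g_t^J\big(\operatorname{atp}(\mathbf v,w),(\mathbf x^{(t)}_{\mathbf v[j\leftarrow w]})_{j\in J}\big)\Big)_J\Big).$$
The sum runs over nodes whose message is not blank. The output is the real number $f_T\big(n^{-k}\sum_{\mathbf v}g_T(\mathbf x^{(T)}_{\mathbf v})\big)$. The network is *non-expansive* if all these maps are 1-Lipschitz in the maximum norm and $\|g_t^J\|_\infty\le1$. Widths are unrestricted.

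**Proposition 3.3.** *Every non-expansive $\zeta$-network is 1-Lipschitz for $\zeta$-TMD. Conversely, every 1-Lipschitz real function on a finite set of graphs is computed by a non-expansive $\zeta$-network.*

The first statement is the analogue of the Lipschitz theorem of Maskey et al. The converse uses a duality argument familiar from probabilistic bisimulation (van Breugel and Worrell, 2005). The proof is in Appendix A.

### 3.1 Examples

MPNNs and $\mathcal F$-MPNNs have order 1 and one local channel. At order 2:

- the subgraph GNN (Sub-G) has the local channel $\{1\}$;
- the local 2-GNN (L-G) has local channels $\{1\}$ and $\{2\}$;
- the local folklore 2-GNN (LF-G) has the local channel $\{1,2\}$.

The local $k$-GNN has local channels $\{1\},\dots,\{k\}$. The folklore $k$-GNN ($k$-FGNN) has the global channel $[k]$. All models here start from atomic types and pool once over all tuples.

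The $k$-GNN, for $k\ge2$, has global channels $\{1\},\dots,\{k\}$ whose messages omit $\operatorname{atp}(\mathbf v,w)$. Appendix A shows that all our results apply to it with the parameters of the $(k-1)$-FGNN.

## 4 Exact Rates With Respect to Tree Mover's Distance

### 4.1 Problem Setup and Assumptions

Let $(G_1,y_1),\dots,(G_N,y_N)$ and $(G,y)$ be independent samples from a distribution $\mathbb P$, with labels in $\{\pm1\}$. Following Maskey et al., we write $y\sim\zeta\text{-TMD}$ if $\eta(G)=\mathbb P(y=1\mid G)$ is Lipschitz for $\zeta$-TMD. We normalize its Lipschitz constant to at most 1. For a real function $f$, set
$$\mathcal L(f)=\mathbb P\big(yf(G)\le0\big),\qquad \widehat{\mathcal L}^\gamma(f)=\frac1N\sum_i\mathbb 1\big[y_if(G_i)\le\gamma\big],$$
and let $\mathcal L^*$ be the Bayes risk. The structural similarity term for one test graph is
$$\xi_\zeta=\min_i\zeta\text{-TMD}(G,G_i).$$
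Taking the maximum over a larger test set, as Maskey et al. do, can only increase it.

Define the *height* and *dimension* of $\zeta$ by
$$(h,d)=\begin{cases}\big(T,\ q\,(2^k-2^{k-s})\big)&\text{if }m=0,\\[2pt] \big(T+1,\ m\big)&\text{if }m\ge1,\end{cases}$$
and put
$$r_\zeta(N)=\big(\log^{(h)}N\big)^{-1/d}.$$
We assume $h\ge2$ throughout. This excludes only one-layer models with $m=0$.

### 4.2 Main Results

**Theorem 4.1 (Metric entropy).** *There are $c,C>0$ such that:*

*i) For $0<\varepsilon\le1$, the set of all graphs is covered by at most $\exp^{(h)}(C\varepsilon^{-d})$ sets of $\zeta$-TMD diameter at most $\varepsilon$.*

*ii) For all $N\ge C$ and $n\ge C\log N$, there are $N$ graphs on $n$ nodes, each of average degree at most $3n/4$, at pairwise $\zeta$-TMD at least $c\,r_\zeta(N)$.*

**Theorem 4.2 (Generalization).** *There are $c,C>0$ such that the following hold for all $N\ge C$.*

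*i) The structural similarity term satisfies $\sup_{\mathbb P}\mathbb E\,\xi_\zeta\asymp r_\zeta(N)$.*

*ii) With the infimum taken over all learning algorithms,*
$$\inf_{\hat f}\ \sup_{\mathbb P:\ y\sim\zeta\text{-TMD}}\ \mathbb E\big[\mathcal L(\hat f)-\mathcal L^*\big]\asymp r_\zeta(N).$$

*iii) If $\gamma\ge C\,r_\zeta(N)$, then for every $\mathbb P$,*
$$\mathbb E\sup_f\big[\mathcal L(f)-\widehat{\mathcal L}^\gamma(f)\big]\le N^{-1/4},$$
*where $f$ ranges over the non-expansive $\zeta$-networks.*

*iv) If $0\le\gamma\le c\,r_\zeta(N)$, there is a distribution with balanced labels, given by a threshold on the average degree, such that for every training sample some non-expansive $\zeta$-network has $\widehat{\mathcal L}^\gamma=0$ and $\mathcal L\ge0.45$.*

*All lower bounds hold on graphs with exactly $n$ nodes, for any $n\ge C\log N$.*

Thus excess risk $\varepsilon$ takes $\exp^{(h)}(\Theta(\varepsilon^{-d}))$ samples. Parts i) and ii) show that the structural similarity term has the correct worst-case order. They also show that the assumption $y\sim\zeta\text{-TMD}$ alone guarantees only extremely slow learning. On featureless graphs, the parameters are as follows.

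| Model | Height $h$ | Dimension $d$ |
|---|---|---|
| MPNN | $T$ | $1$ |
| Sub-G, L-G | $T$ | $2$ |
| LF-G, 2-FGNN | $T$ | $3$ |
| $k$-GNN | $T$ | $2^{k-1}-1$ |
| Local $k$-GNN | $T$ | $2^{k-1}$ |
| Any of these, with cycles of lengths $3,\dots,\ell$ | $T+1$ | $\ell-2$ |

The dimension counts the real numbers that a tuple first learns about another node $w$. If $m\ge1$, these are the features of $w$. If $m=0$, they arrive one layer later, and they are the numbers of neighbors of each category that $w$ shares with each visible subtuple. Every aggregation from then on, including the readout, adds one exponential. The proofs are in Appendices B–D.

## 5 Which Gains in Expressivity Hurt?

The formula for $r_\zeta$ makes any two architectures comparable.

**Corollary 5.1.** *Let $\zeta$ and $\zeta'$ have parameters $(h,d)$ and $(h',d')$. Their minimax risks have the same order if and only if $(h,d)=(h',d')$. The risk under $\zeta'$ has strictly larger order if and only if $h'>h$, or $h'=h$ and $d'>d$.*

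Each layer costs one logarithm. When $m=0$, the first pattern costs one logarithm as well, and each further pattern raises $d$ by one. This turns the comparison of $\mathcal F\subsetneq\tilde{\mathcal F}$ by Maskey et al. into a strict separation of rates.

Higher order behaves differently. When $m=0$, every step from $k$-GNNs to $(k+1)$-GNNs hurts. When $m\ge1$, no such step changes the rate. Even for $m=0$ some gains are free: L-G is strictly more expressive than Sub-G (Zhang et al., 2024), but their rates agree.

Corollary 5.1 compares two classes of tasks. The next result compares two models on the same task.

**Theorem 5.2.** *Let $\zeta$ have order $k\ge2$ and $m=0$, and let $N\ge C$. The conclusion of Theorem 4.2 iv) holds with the following additional properties.*

*i) If $T\ge2$ and $0\le\gamma\le c\,r_\zeta(N)$, all graphs with the same label are 1-WL-equivalent.*

*ii) If $T\ge3$ and $0\le\gamma\le c/\log^{(T-1)}N$, all graphs with the same label are $k$-WL-equivalent. Here the graphs may have more than $O(\log N)$ nodes.*

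With probability $1-2^{1-N}$, the sample contains both labels. On this event, every classifier bounded by the stated WL test that has zero training error also has zero test error, whatever its depth and width. Part ii) applies to $(k+1)$-GNNs, so it covers every step of the hierarchy. The proof is in Appendix E.

This harm comes from committing to the larger hypothesis class, and standard validation avoids it. Enumerate the architectures, train the rule of Appendix D for the first $N$ of them on half of the sample, and select on the other half. By Hoeffding's inequality, selection costs $O(\sqrt{\log N/N})$. One learner therefore attains the rate in Theorem 4.2 ii) for every $\zeta$, without knowing the relevant pseudometric.

## 6 Conclusion

Under order-normalized Tree Mover's Distances, two integers determine the worst-case statistical cost of an architecture. They give the decay of the structural similarity term, the minimax risk and the critical margin, and they identify which gains in expressivity hurt.

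**Limitations.** The results are asymptotic and worst-case, with constants that depend on the architecture. The network lower bounds use maximum-norm Lipschitz constraints and unrestricted width. They do not predict which network gradient descent selects. Our normalization is meant for unbounded degrees. Bounded-degree graphs with categorical features have only finitely many 1-WL colors at each depth and form a different regime.

**Future Work.** For $k\ge3$, the margin in Theorem 5.2 ii) is one logarithm away from the general upper bound. We do not know whether a single $k$-WL class can have the full height $T$.

## A Proofs in Section 3

**Proof of Proposition 3.3.** Suppose $\mathbf x^{(t)}$ is a 1-Lipschitz function of $\chi_t$, as it is for $t=0$. Each coordinate of $g_t^J$, extended by 0 at $\bot$, is then 1-Lipschitz on messages. Its integral is 1-Lipschitz for $W_1$, which gives the claim for $t+1$. The readout is treated in the same way.

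For the converse, we make $\mathbf x^{(t)}$ an isometric embedding of the finitely many colors that occur. This holds for $t=0$. For each channel and each pair of tuples, take an optimal Kantorovich potential for their two message laws. Normalize it to vanish at $\bot$, so that it is bounded by 1. Use these potentials as the coordinates of $g_t^J$, extending each to the ambient space by McShane's theorem and clipping to $[-1,1]$. With $f_t$ the identity, $\mathbf x^{(t+1)}$ is isometric.

The same choice of $g_T$ embeds the graphs isometrically. Let $f_T$ be a 1-Lipschitz extension of the given function. ∎

**Reduction of $(k+1)$-GNNs to $k$-FGNNs.** Let $\rho_t^\circ$ and $\rho_t$ be their respective color distances, and let $\mathbf v_{-j}$ omit the $j$-th entry. We claim
$$\rho_t^\circ(\mathbf v,\mathbf v')\asymp\mathbb 1[\operatorname{atp}\mathbf v\ne\operatorname{atp}\mathbf v']+\sum_{j=1}^{k+1}\rho_t(\mathbf v_{-j},\mathbf v'_{-j}).$$
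This is clear for $t=0$. The distance $\rho_t$ is unchanged when both tuples are permuted in the same way. By induction, $\rho_t^\circ(\mathbf v[j\leftarrow w],\mathbf v'[j\leftarrow w'])$ is therefore comparable to $\rho_t(\mathbf v_{-j},\mathbf v'_{-j})$ plus the distance between the FGNN messages $M_t(\mathbf v_{-j},w)$ and $M_t(\mathbf v'_{-j},w')$. Optimizing over couplings of $w,w'$ and summing over $j$ proves the claim for $t+1$.

The TMD of the $(k+1)$-GNN thus dominates that of the $k$-FGNN up to a constant, so all packings carry over. The covering number of its colors is at most a constant times the $(k+1)$-th power of that of the FGNN at a comparable scale. The bounds of Appendix B absorb this power. The proof of Proposition 3.3 is unchanged. ∎

## B Proof of Theorem 4.1 i)

Let $\operatorname{cov}(X,\varepsilon)$ be the least number of sets of diameter at most $\varepsilon$ covering $X$. Let $\mathcal P(X)$ be the space of finitely supported probability measures on $X$, with distance $W_1$.

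**Lemma B.1.** *Let $X$ have diameter at most 1, and let $0<\varepsilon\le1$.*

*a) If $K=\operatorname{cov}(X,\varepsilon)$, then $\operatorname{cov}(\mathcal P(X),4\varepsilon)\le(K/\varepsilon+2)^K$.*

*b) If $X=A\times[0,1]^d$ with $A$ finite and $d\ge1$, then $\log\operatorname{cov}(\mathcal P(X),\varepsilon)=O_{A,d}(\varepsilon^{-d})$.*

*Proof.* For a), move the mass of each covering set to one of its points. Then round the masses to multiples of $1/\lceil K/\varepsilon\rceil$, keeping their sum equal to 1. Each operation costs at most $\varepsilon$, and there are at most $(K/\varepsilon+2)^K$ outcomes.

For b), let $g=\lceil1/\varepsilon\rceil$ and move the mass to a grid of mesh $1/g$ with $K=|A|g^d$ points. List these points so that consecutive ones are grid neighbors, except for $|A|-1$ jumps. Round the cumulative masses down to multiples of $1/K$. This moves mass at most $1/K$ across each step of the list, at total cost at most $(K/g+|A|)/K\le2\varepsilon$. There are at most $\binom{2K-1}{K}\le4^K$ outcomes, so $\operatorname{cov}(\mathcal P(X),6\varepsilon)\le4^K$. ∎

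Let $X_t$ be the set of colors $\chi_t$ occurring in all graphs.

**Step 1: The first exponential when $m\ge1$.** The color $\chi_1(\mathbf v)$ is a Lipschitz function of $\chi_0(\mathbf v)$ and of the law of $(\operatorname{atp}(\mathbf v,w),x_w)$. Lemma B.1 b) gives $\operatorname{cov}(X_1,\varepsilon)\le\exp(C\varepsilon^{-m})$.

**Step 2: The first exponential when $m=0$.** For $S\subseteq[k]$ and $a\in[q]$, let $\kappa_{S,a}(\mathbf v)$ be the fraction of nodes that have category $a$ and are adjacent to all $v_i$ with $i\in S$. Let $\kappa_{S,a}(\mathbf v,w)$ be the fraction that are, in addition, adjacent to $w$. Put
$$\theta(\mathbf v)=\big(1/n,(\kappa_{S,a}(\mathbf v))_{S,a}\big).$$

Given $\operatorname{atp}(\mathbf v)$, the law of $\operatorname{atp}(\mathbf v,w)$ is a linear function of $\theta(\mathbf v)$ with bounded coefficients. This is inclusion–exclusion, with multiples of $1/n$ accounting for the entries of $\mathbf v$ themselves. Hence $\chi_1(\mathbf v)$ is a Lipschitz function of $(\operatorname{atp}(\mathbf v),\theta(\mathbf v))$.

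For $j\in J$, each coordinate of $\theta(\mathbf v[j\leftarrow w])$ is either a coordinate of $\theta(\mathbf v)$ or a number $\kappa_{S,a}(\mathbf v,w)$ with $j\notin S$. Such sets $S$ belong to
$$\mathcal D_J=\{S\subseteq[k]:J\not\subseteq S\},\qquad|\mathcal D_J|=2^k-2^{k-|J|}.$$
Therefore $\chi_2(\mathbf v)$ is a Lipschitz function of $\operatorname{atp}(\mathbf v)$, of $\theta(\mathbf v)$, and, for each channel, of the law of
$$\big(\operatorname{atp}(\mathbf v,w),(\kappa_{S,a}(\mathbf v,w))_{S\in\mathcal D_J,\,a\in[q]}\big).$$
Since $q|\mathcal D_J|\le d$, Lemma B.1 b) gives $\operatorname{cov}(X_2,\varepsilon)\le\exp(C\varepsilon^{-d})$.

**Step 3: Iteration.** Suppose $\operatorname{cov}(X_t,\varepsilon)\le\exp^{(i)}(C\varepsilon^{-d})$ with $i\ge1$. A bound of the same form holds for fixed powers of $X_t$, and hence for messages. By Lemma B.1 a), both $X_{t+1}$ and $\mathcal P(X_t)$ have covering numbers at most $\exp^{(i+1)}(C'\varepsilon^{-d})$. In either case above, $h-2$ layers and the readout remain. ∎

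## C Proof of Theorem 4.1 ii)

Fix a channel $J$ of size $s$ and rename positions so that $1\in J$. We use only this channel and omit it from the notation. Write $r=r_\zeta(N)$.

We need two elementary facts. First, testing with $\max(0,\delta-\operatorname{dist}(\cdot,\Gamma))$ gives
$$W_1(\mu,\mu')\ge\delta\Big(\mu(\Gamma)-\mu'\{\operatorname{dist}(\cdot,\Gamma)<\delta\}\Big).\tag{1}$$
Second, $\{0,1\}^K$ contains at least $\frac12e^{K/8}$ words whose pairwise Hamming distances lie in $[K/4,3K/4]$. Indeed, by Hoeffding's inequality each greedily chosen word excludes at most a fraction $2e^{-K/8}$ of all words. We call a set with these distances a *code*.

**Step 1: A tower of codes.** Let $\beta\le1/4$ be a small positive constant, and put
$$\lambda_\ell=\beta8^{-\ell},\qquad\alpha=\frac{\lambda_h}2\Big(\frac{\lambda_{h+1}}{2k}\Big)^{k-1},\qquad Q=\lceil8/\alpha\rceil,\qquad R=\lceil8\log N\rceil.$$
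Choose index sets with $|I_h|=QR$ and $|I_{\ell-1}|=\lceil8\log(2|I_\ell|)\rceil$. For $\ell\ge2$, identify $I_\ell$ with a code in $\{0,1\}^{I_{\ell-1}}$. Then
$$|I_1|\asymp\log^{(h)}N=r^{-d}.$$
Also identify $I_h$ with $[R]\times[Q]$.

For each $\omega\in[Q]^R$ we build a graph $G_\omega$ on $n$ nodes with disjoint layers $L_1,\dots,L_h$. For $\ell<h$, the layer $L_\ell$ consists of *classes* $(i,b)$ with $i\in I_\ell$ and $b\in\{0,1\}$. The top layer has the classes $(i,b)$ only for the $R$ indices in
$$D_\omega=\{(j,\omega_j):j\in[R]\}.$$
Classes within a layer have equal size, independent of $\omega$, and
$$\lambda_\ell n/2\le|L_\ell|\le\lambda_\ell n.$$
This is possible since $n\ge C\log N$.

Join class $(u,b)$ of $L_{\ell+1}$ completely to class $(i,u_i\oplus b)$ of $L_\ell$, for every $i\in I_\ell$. This has two consequences.

- **(P1)** Every node of a layer is adjacent to exactly half of each neighboring layer.
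- **(P2)** Take two distinct classes of layer $\ell+1$, possibly in different graphs. At least one eighth of the classes of $L_\ell$ are joined to the first and not to the second.

The remaining nodes are isolated for now. Unless stated otherwise, nodes have category 1 and zero input features.

Steps 2 and 3 complete the graphs and declare some tuples *aligned*, by a condition on $v_2,\dots,v_k$ only. Put $t_\ell=\ell+T-h$. For $1\le\ell<h$ we will prove the following statement, with $\delta_\ell\asymp r$ and $\delta_\ell\le1$.

> **(S$_\ell$)** Let $\mathbf v,\mathbf v'$ be aligned tuples in any two graphs of the family, with first entries in $L_{\ell+1}$. If $w\sim v_1$ and $w'\sim v_1'$ lie in different classes of $L_\ell$, then $M_{t_\ell}(\mathbf v,w)$ and $M_{t_\ell}(\mathbf v',w')$ are at distance at least $\delta_\ell$.

**Step 2: Proof of (S$_1$) when $m=0$.** From the isolated nodes, take *base* blocks $Z_{z,a}$ for $z\in\{\pm1\}^k$ and $a\in[q]$. Each has $n_0=\lfloor\lambda_{h+1}n/(2^kq)\rfloor$ ordered nodes of category $a$. Join $L_2$ to all blocks with $z_1=1$.

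If $k\ge2$, also take sets $A_2,\dots,A_k,A_k'$ of $\lfloor\lambda_{h+1}n/k\rfloor$ nodes each. Join $A_i$ to the blocks with $z_i=1$, and $A_k'$ to those with $z_k=-1$. A tuple is aligned if $v_i\in A_i$ for all $i\ge2$.

Assign to the classes of $L_1$ points $p\in[-1,1]^{\mathcal D_J\times[q]}$ at pairwise distance at least $cr$. This is possible because the cube has dimension $d$. If $k\ge2$, then $\{k\}\in\mathcal D_J$, and we impose a symmetry that is needed only in Appendix E. The points of the classes $(i,0)$ have $p_{\{k\},1}\ge1/2$. The point of $(i,1)$ is obtained from that of $(i,0)$ by negating the coordinates with $k\in S$.

Join each node with point $p$ to the first
$$\Big\lfloor n_0\Big(\frac12+2^{-k-1}\sum_{S\in\mathcal D_J}p_{S,a}\prod_{i\in S}z_i\Big)\Big\rfloor$$
nodes of $Z_{z,a}$.

Let $\sigma(v,u)$ be $1$ if $v\sim u$ and $-1$ otherwise. For $S\in\mathcal D_J$, consider
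$$\psi_{S,a}(\mathbf v,w)=\frac1n\sum_{\substack{u\sim w\\u\text{ of category }a}}\ \prod_{i\in S}\sigma(v_i,u).$$
Pick $j\in J\setminus S$. Then $\psi_{S,a}$ is the integral against $\mu_0(\mathbf v[j\leftarrow w])$ of a function of the atomic type that takes values in $[-1,1]$ and is set to 0 at $\bot$. It is therefore a 2-Lipschitz function of the non-blank message $M_1(\mathbf v,w)$.

Now let $\mathbf v$ be aligned with $v_1\in L_2$, and let $w\in L_1$ have point $p$. The neighbors of $w$ lie in the base and in $L_2$. There are exactly $|L_2|/2$ of the latter, and none is adjacent to an entry of $\mathbf v$. Orthogonality of the monomials in $z$ gives
$$\psi_{S,a}(\mathbf v,w)=c_{S,a}+\frac{n_0}{2n}\,p_{S,a}+O(1/n),$$
where $c_{S,a}$ does not depend on $\omega$, $\mathbf v$ or $w$. Since $1/n=o(r)$, this proves (S$_1$).

**Step 3: Proof of (S$_1$) when $m\ge1$.** There is no base, and every tuple is aligned. The message $M_0(\mathbf v,w)$ contains $x_w$. It suffices to give the classes of $L_1$ features within $O(1/n)$ of fixed $cr$-separated points of an $m$-dimensional cube. We assign the input features directly. For the pattern densities, we apply the next lemma to each $G_\omega$ with $L=L_1$. It adds no edge at the other layers.

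**Lemma C.1.** *For patterns $P_1,\dots,P_e$ as in Section 2, there are $\beta>0$ and a cube $\Lambda\subset\mathbb R^e$ with nonempty interior such that the following holds for large $n$. Let $G$ have at most $\beta n$ non-isolated nodes, let $L$ be a set of them, and let $\tau_w\in\Lambda$ for $w\in L$. There is a set $Y$ of at most $n/2$ isolated nodes such that, after adding suitable edges inside $Y$ and between $Y$ and $L$,*
$$\big(t(P_i;w)\big)_i=\tau_w+O(1/n)\qquad\text{for all }w\in L.$$

*Proof.* Let $H_i$ be $P_i$ without its root, with the $a_i\ge1$ former neighbors of the root marked. These marked graphs are connected and pairwise non-isomorphic. Homomorphisms of marked graphs must send marked nodes to marked nodes.

The functions $\hom(H_i,\cdot)$ are linearly independent, by the argument of Lovász (1967). On all marked graphs up to a given size, factoring each homomorphism through its image writes the homomorphism matrix as a product of two triangular matrices with nonzero diagonals. We can therefore choose marked graphs $B_1,\dots,B_e$ for which $(\hom(H_i,B_j))_{ij}$ is invertible. Let $b$ be their total number of nodes, and define
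$$\Phi_i(p)=(2b)^{-|V(H_i)|}\sum_j\hom(H_i,B_j)\,p_j^{a_i}.$$
The Jacobian of $\Phi$ at $(\frac12,\dots,\frac12)$ is that invertible matrix with rescaled rows. Thus $\Phi$ has a continuous local inverse, with values in $[0,1]^e$, on some cube. Let $\Lambda$ be the concentric cube of half the side length.

On $Y$, place the disjoint union of the $B_j$, replacing every node by $n_1=\lfloor n/(2b)\rfloor$ twins. Given parameters $p_w\in[0,1]^e$, join $w\in L$ to the $l$-th twin of every marked node of $B_j$ with weight
$$\min\big(1,\max(0,p_{w,j}n_1-l+1)\big).$$
These weights sum over $l$ to $p_{w,j}n_1$. Count each homomorphism with the product of its edge weights.

Since $H_i$ is connected, the maps that send it into $Y$ contribute $\Phi_i(p_w)+O(1/n)$ to $t(P_i;w)$. Every other contributing map sends a node of $H_i$ to an originally non-isolated node. Hence the density vector at $w$ is $\Phi(p_w)+E_w(p)$, where $E_w$ is continuous in all parameters and has size $O(\beta+1/n)$.

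For small $\beta$ and large $n$, the map
$$p\mapsto\big(\Phi^{-1}(\tau_w-E_w(p))\big)_{w\in L}$$
is a continuous self-map of $([0,1]^e)^L$. At a Brouwer fixed point, all targets are met. Each $w$ has at most $b$ edges of fractional weight. Deleting all these edges changes each density at a node of $L$ by $O(1/n)$. ∎

**Step 4: Climbing the tower.** Assume (S$_\ell$). Let $\mathbf v,\mathbf v'$ be aligned, with first entries in different classes of layer $\ell+1$. Let $W\subseteq L_\ell$ be the union of the classes joined to the class of $v_1$ but not to that of $v_1'$. By (P2), $|W|\ge\lambda_\ell n/16$. Put
$$\Gamma=\{M_{t_\ell}(\mathbf v,w):w\in W\}.$$

Suppose $M_{t_\ell}(\mathbf v',w')$ is at distance less than $\delta_\ell$ from $\Gamma$. Its atomic type forces $w'\sim v_1'$. By (S$_\ell$), the node $w'$ is not in $L_\ell$. It therefore lies in $L_{\ell+2}$ or in the base, which leaves at most $2\lambda_{\ell+2}n=\lambda_\ell n/32$ possibilities. By (1),
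$$\operatorname{dist}\big(\chi_{t_{\ell+1}}(\mathbf v),\chi_{t_{\ell+1}}(\mathbf v')\big)\ge\delta_{\ell+1}:=\lambda_\ell\delta_\ell/32.\tag{2}$$

Replacing the first entry preserves alignment, and $1\in J$. Hence (2) implies (S$_{\ell+1}$) when $\ell+1<h$. For $\ell+1=h$, it separates the final colors $\chi_T$ by $\delta:=\delta_h\asymp r$.

**Step 5: The readout.** Let $\nu_\omega$ be the law of $\chi_T$ in $G_\omega$. For $i\in I_h$, let $\Gamma_i$ collect the final colors of aligned tuples with first entry in $(i,0)$ or $(i,1)$, over all graphs of the family. By (2), these sets are pairwise $\delta$-separated. Moreover, $\nu_\omega(\Gamma_i)\ge\alpha/R$ for $i\in D_\omega$.

Fix $\omega'$. Call $i$ *heavy* if the open $\delta/2$-neighborhood of $\Gamma_i$ has $\nu_{\omega'}$-mass greater than $\alpha/(2R)$. These neighborhoods are disjoint, so at most $2R/\alpha$ indices are heavy. If at most half of $D_\omega$ is heavy, apply (1) to the union of the $\Gamma_i$ over its other indices:
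$$\zeta\text{-TMD}(G_\omega,G_{\omega'})\ge\frac\delta2\cdot\frac R2\cdot\frac\alpha{2R}=\frac{\alpha\delta}8.$$

For uniform $\omega$, the number of heavy indices in $D_\omega$ is a sum of $R$ independent indicators, with mean at most $2R/(\alpha Q)\le R/4$. It exceeds $R/2$ with probability at most $e^{-R/8}\le1/N$. Thus each graph is closer than $\alpha\delta/8$ to at most a fraction $1/N$ of the family, and greedy selection yields $N$ separated graphs.

Finally, at most $(\beta+\frac12)n\le3n/4$ nodes are non-isolated, which gives the degree bound. ∎

## D Proof of Theorem 4.2

**Step 1: Upper bounds.** Take $\varepsilon=C\,r_\zeta(N)$. By Theorem 4.1 i), for large $C$ and $N$ the graphs can be partitioned into $K$ cells of diameter at most $\varepsilon$, where
$$K\le\exp^{(h)}\big(\tfrac12\log^{(h)}N\big)\le\sqrt N.$$
If the cells have probabilities $p_j$, the test graph falls in a cell without training graphs with probability $\sum_jp_j(1-p_j)^N\le K/N$. Hence $\mathbb E\,\xi_\zeta\le\varepsilon+K/N$, which is the upper bound in i).

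Let $\tau$ be the total variation distance between the true and empirical laws of the pair (cell, label). By Cauchy–Schwarz,
$$\mathbb E\,\tau\le\tfrac12\sqrt{2K/N}\le N^{-1/4}.$$

For ii), predict the majority training label in each cell. In a cell where the Bayes classifier takes both values, $|2\eta-1|\le2\varepsilon$. So the best cellwise constant classifier has excess risk at most $2\varepsilon$. Majority vote minimizes the empirical risk among these classifiers and loses at most $2\tau$ more.

For iii), a non-expansive network $f$ is 1-Lipschitz. If $yf(G)\le0$ for one graph of a cell, then $yf\le\varepsilon\le\gamma$ on the whole cell. Thus $\mathcal L(f)\le\widehat{\mathcal L}^\gamma(f)+\tau$ for all such $f$ simultaneously.

**Step 2: Lower bounds.** By Theorem 4.1 ii), take a set $\mathcal A$ of $10N$ graphs on $n$ nodes at pairwise distance at least $\rho\asymp r_\zeta(N)$. Under the uniform law on $\mathcal A$, the test graph is unseen with probability at least $0.9$. This gives $\mathbb E\,\xi_\zeta\ge0.9\rho$.

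For ii), set $\eta=(1\pm\rho)/2$ on $\mathcal A$, with independent uniform signs. Every such $\eta$ is 1-Lipschitz and extends to all graphs. On an unseen graph, any learner disagrees with the Bayes classifier with probability $1/2$, at cost $\rho$. Some choice of signs therefore forces expected excess risk at least $0.45\rho$.

For iv), with probability $1/2$ draw a uniform member of $\mathcal A$ with label $-1$. Otherwise, draw a fixed complete graph $K_n$ with label $+1$. For $j$ in any channel, $\deg(v_j)/n$ is a 1-Lipschitz function of $\chi_1(\mathbf v)$. Hence $K_n$ has distance at least $1/4-1/n\ge\rho$ from $\mathcal A$.

Given the sample, let $f=-\rho/2$ on the sampled members of $\mathcal A$, and $f=\rho/2$ on its other members and on $K_n$. This function is 1-Lipschitz, so a non-expansive network computes it by Proposition 3.3. It has $\widehat{\mathcal L}^\gamma(f)=0$ for $\gamma<\rho/2$, and $\mathcal L(f)\ge0.45$. ∎

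## E Proof of Theorem 5.2

By the proof of Theorem 4.2 iv), it suffices to find, for each large $N$, a family of $N$ equivalent graphs with the required separation and average degree at most $3n/4$.

### E.1 Part i)

Use the graphs of Appendix C. The subgraph induced outside $L_2\cup\dots\cup L_h$ does not depend on $\omega$. It has an involutive automorphism that flips $z_k$ in the base, exchanges $A_k$ with $A_k'$, and exchanges the classes $(i,0)$ and $(i,1)$ of $L_1$.

Partition $G_\omega$ into the orbits of this involution and the whole layers $L_2,\dots,L_h$. A node of $L_2$ has exactly one neighbor in each orbit inside $L_1$. Each base orbit is joined to all of $L_2$ or to none of it, since $k\ne1$. Together with (P1), this shows that the partition is equitable: the number of neighbors a node has in any cell depends only on its own cell.

These numbers, the cell sizes and the categories do not depend on $\omega$. Hence all $G_\omega$ are 1-WL-equivalent. ∎

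### E.2 Part ii)

We hide one bit at each class of a tower with $T-1$ layers, and use the last network layer to read all the bits. Again fix a channel containing position 1.

**Step 1: One hidden bit.** Neuen (2024) proves the following. For every $j\ge1$ and every graph $F$ of treewidth greater than $j$, there are two graphs that the $j$-dimensional folklore WL test does not distinguish and that receive different numbers of homomorphisms from $F$.

The graph $K_{k,k}$ has treewidth $k$. So there are $k$-WL-equivalent graphs $B_0,B_1$ on a node set $[b]$ with $\hom(K_{k,k},B_0)\ne\hom(K_{k,k},B_1)$. For $\mathbf a\in[b]^k$, let $\kappa_i(\mathbf a)$ be the fraction of nodes of $B_i$ adjacent to all entries of $\mathbf a$. For uniform $\mathbf a$,
$$e_i:=\mathbb E\,\kappa_i(\mathbf a)^k=\hom(K_{k,k},B_i)/b^{2k}.$$
Put $\Delta=|e_0-e_1|>0$ and $\beta=\Delta/(4k)$.

**Step 2: The graphs.** Take $n$ sufficiently large in terms of $N$. Build layers $L_1,\dots,L_{T-1}$ as in Step 1 of Appendix C, now with all indices present and $|I_{T-1}|=\lceil4\log(2N)\rceil$. Then $|I_1|\asymp\log^{(T-1)}N$. Add a set $Z$ of $\lfloor\beta n/2\rfloor$ nodes. Join the classes of $L_1$ to distinct, equally spaced fractions of $Z$ in $[1/2,1]$, up to rounding.

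Let $\mathcal C$ be the set of classes of $L_{T-1}$, and let $K=|\mathcal C|\ge8\log(2N)$. Choose their size divisible by $b$, and split each class $j\in\mathcal C$ into equal parts $(j,a)$ with $a\in[b]$. Add a set $U$ of at least $(1-\beta)n$ nodes, consisting of equally many copies of every vector $u\in[b]^{\mathcal C}$. Any remaining nodes are isolated, and all nodes have category 1.

Let $\omega$ range over a code of size $N$ in $\{0,1\}^{\mathcal C}$. In $G_\omega$, join every copy of $u$ to the part $(j,a)$ exactly when $u_j\sim a$ in $B_{\omega_j}$. Since $U$ is independent, the average degree is at most $2\beta n$.

**Step 3: The graphs are $k$-WL-equivalent.** On $(G_\omega,G_{\omega'})$, Duplicator runs a winning strategy on $(B_{\omega_j},B_{\omega'_j})$ for every $j\in\mathcal C$. A pebble on a copy of $u$ is placed on $u_j$ in every game $j$. A pebble on part $(j,a)$ is placed on $a$ in game $j$ only. Other pebbles are absent from these games.

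When a pebble is lifted, the games supply bijections $\pi_j$ of $[b]$. Duplicator maps $(j,a)$ to $(j,\pi_j(a))$ and $u$ to $(\pi_j(u_j))_j$, keeping copy numbers, and fixes all other nodes. The individual games preserve equality of pebbled nodes, and adjacency between $U$ and $L_{T-1}$. Every other adjacency depends only on data that these bijections fix. So Duplicator wins.

**Step 4: The classes remain separated.** Count every tuple as aligned. For $t\ge1$, the number $\deg(w)/n$ is a 1-Lipschitz function of a non-blank message $M_t(\mathbf v,w)$. The degrees in $L_1$ therefore give (S$_1$), with $t_\ell=\ell$ and $\delta_1\asymp1/\log^{(T-1)}N$.

Step 4 of Appendix C now applies, with one additional case at $\ell=T-2$, where $w'$ may lie in $U$. Such a node has degree at most $\lambda_{T-1}n$, whereas nodes of $L_{T-2}$ have degree at least $2\lambda_{T-1}n$. For large $N$, its message is therefore farther than $\delta_{T-2}$ from $\Gamma$.

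We conclude that tuples with first entries in different classes of $L_{T-1}$ have colors $\chi_{T-1}$ at distance at least $\delta\asymp1/\log^{(T-1)}N$, across all graphs of the family.

**Step 5: Reading the bits.** For $j\in\mathcal C$, let $\Gamma_j$ collect, over the whole family, the messages $M_{T-1}(\mathbf v,w)$ in which $\mathbf v\in U^k$ and $w$ is a node of class $j$ adjacent to all entries of $\mathbf v$. These sets are pairwise $\delta$-separated. Put
$$\varphi_j=\max\big(0,\delta/2-\operatorname{dist}(\cdot,\Gamma_j)\big).$$
Every signed sum $\sum_j\pm\varphi_j$ is 1-Lipschitz. Indeed, at most one term is nonzero at any point. If $\varphi_j(x)$ and $\varphi_{j'}(x')$ are positive with $j\ne j'$, their sum is at most $\operatorname{dist}(x,x')$ by the triangle inequality.

Let $\lambda=|L_{T-1}|/n\ge\lambda_{T-1}/2$. For every tuple define
$$z_j(\mathbf v)=\frac{2K}{\delta\lambda}\int\varphi_j\,d\mu_{T-1}(\mathbf v),$$
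and for every graph define $F_j(G)=\mathbb E_{\mathbf v}\min(1,z_j(\mathbf v))^k$. By the Lipschitz property of signed sums,
$$\frac1K\sum_j|z_j(\mathbf v)-z_j(\mathbf v')|\le\frac2{\delta\lambda}\operatorname{dist}\big(\chi_T(\mathbf v),\chi_T(\mathbf v')\big).$$
Integrating over an optimal coupling gives
$$\frac1K\sum_j|F_j(G)-F_j(G')|\le\frac{2k}{\delta\lambda}\,\zeta\text{-TMD}(G,G').\tag{3}$$

If $\mathbf v\in U^k$, all common neighbors of its entries lie in $L_{T-1}$. Hence $z_j(\mathbf v)=\kappa_{\omega_j}(\mathbf a)$, where $\mathbf a$ lists the $j$-th coordinates of the entries. A uniform tuple lies in $U^k$ with probability at least $1-k\beta$, and on that event $\mathbf a$ is uniform. Therefore
$$|F_j(G_\omega)-e_{\omega_j}|\le k\beta=\Delta/4.$$

Distinct codewords differ in at least $K/4$ positions, so the left side of (3) is at least $\Delta/8$. It follows that
$$\zeta\text{-TMD}(G_\omega,G_{\omega'})\ge\frac{\Delta\lambda\delta}{16k}\asymp\frac1{\log^{(T-1)}N}.\qquad∎$$
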